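\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\conv}{conv}

\title{Tight Bounds for Lexicographically Ordered Enumeration in Multi-Objective Integer Network Flow Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how hard it is to list the supported nondominated vectors of a minimum cost integer flow problem with $d$ objectives in lexicographic order. For $d\ge3$, already the \emph{second} vector is hard to find. For every fixed $d\ge3$ it requires time $L^{\Omega((d-2)\log L)}$ on inputs of length $L$ under the Exponential Time Hypothesis, and finding it is strongly $\mathbf{NP}$-hard if $d$ is part of the input. The exponent is optimal up to an absolute constant factor: a randomized algorithm lists the first $k$ vectors in time $k^{O(1)}L^{O(1+(d-2)\log L)}$. The same lower bounds hold for extreme supported vectors and for supported efficient flows, where they are matched by the delay of deterministic algorithms.
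\end{abstract}

\section{Introduction}

Let $D=(V,A)$ be a connected directed graph without loops, with $n\ge2$ nodes and $m\ge2$ arcs. Given integer capacities $0\le l_a\le u_a$, integer balances $b_i$ and a cost matrix $C\in\Z^{d\times m}$ with rows $c^1,\dots,c^d$, $d\ge2$, the \emph{multi-objective minimum cost integer flow problem} is
\begin{equation}\tag{MMCIF}
\begin{aligned}
\min\quad & Cf\\
\text{s.t.}\quad & \sum_{a\text{ leaves }i}f_a-\sum_{a\text{ enters }i}f_a=b_i && (i\in V),\\
& l_a\le f_a\le u_a,\quad f_a\in\Z && (a\in A).
\end{aligned}
\end{equation}
Its feasible solutions are called \emph{flows}. They form a set $\X$, assumed nonempty, with outcome set $\Y=\{Cf: f\in\X\}$. We write $L$ for the binary encoding length of the instance, $[r]$ for $\{1,\dots,r\}$, and $\log$ for the binary logarithm.

For a weight vector $\lambda>0$, meaning that all $d$ components are positive, let $\X_\lambda$ be the set of flows minimizing $\lambda^\top Cf$ and let $\Y_\lambda$ be its image. We study three sets.
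\begin{enumerate}
\item The \emph{supported efficient flows} form the set $\X_{SE}=\bigcup_{\lambda>0}\X_\lambda$.
\item The \emph{supported nondominated vectors} form the set $\Y_{SN}=\bigcup_{\lambda>0}\Y_\lambda$.
\item The \emph{extreme supported vectors} are the vertices of the upper image $\conv(\Y)+\R^d_{\ge0}$. They form a set $\Y_{EN}\subseteq\Y_{SN}$.
\end{enumerate}
Vectors are compared lexicographically throughout. Flows are compared by the lexicographic order of $(Cf,f)$.

For $d=2$, the parametric method of Raith and Sede\~no-Noda (2017) generates $\Y_{EN}$ in order. If no order is prescribed, $\Y_{EN}$ can be listed in incremental polynomial time for every fixed $d$ (B\"okler and Mutzel, 2015), and K\"onen and Stiglmayr (2023a) give an output-sensitive algorithm for $\X_{SE}$. De Loera et al.\ (2009) list the nondominated vectors of integer programs in order with polynomial delay, but for a fixed number of variables and objectives.

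The closest work is that of K\"onen and Stiglmayr (2023b, Theorem~3.16). For $d=2$, they prove that it is $\mathbf{NP}$-complete to decide whether a supported nondominated vector lies between two given ones. From this they infer that ordered enumeration in output-polynomial time is impossible unless $\mathbf P=\mathbf{NP}$. The two vectors in their reduction may, however, have exponentially many predecessors. The argument therefore restricts algorithms that can resume at an arbitrary vector, but not algorithms that start at the beginning of the list.

This paper proves a lower bound for all ordered enumeration algorithms and shows that it is tight. By Theorem~\ref{thm:lower}, three objectives make the second output hard to compute, even for shortest paths in acyclic graphs. Under the Exponential Time Hypothesis, the exponent of the running time must grow like $(d-2)\log L$. Theorems~\ref{thm:delay} and~\ref{thm:upper} attain this exponent for all three sets. For $d=2$, Theorem~\ref{thm:upper} lists $\Y_{SN}$ in order in randomized incremental polynomial time. So, if randomization is allowed, ordered enumeration becomes hard at three objectives and not at two.

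Section~\ref{sec:notions} fixes the complexity notions and tabulates the results. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the algorithms. Section~\ref{sec:concl} names the questions that remain.

\section{Output-sensitive Complexity of Ordered Enumeration}\label{sec:notions}

The following notions go back to Johnson et al.\ (1988); see B\"okler et al.\ (2017) for their use in multi-objective optimization.

\begin{definition}
An \emph{ordered enumeration algorithm} for a finite ordered set $E$ is a random access machine that outputs the elements of $E$ in strictly increasing order and then stops. Let $t_k$ be the time of its $k$-th output, $t_0=0$, and let $t_{|E|+1}$ be the time at which it stops. Its \emph{delay} is $\max_k(t_k-t_{k-1})$. It runs in \emph{incremental polynomial time} if $t_k\le(kL)^{O(1)}$ for all $k\ge1$, and in \emph{output-polynomial time} if this holds for $k=|E|+1$.
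\end{definition}

A complete list can be sorted afterwards, so prescribing an order does not affect output-polynomial time. The effect of the order shows in $t_k$ for small $k$ and in the delay.

The \emph{Exponential Time Hypothesis} (ETH) asserts that, for some $\gamma'>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\gamma'\nu})$. We use it in the following form.

\begin{theorem}[Impagliazzo et al., 2001]\label{thm:eth}
Under ETH there is a constant $\gamma_0>0$ such that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\gamma_0\nu})$.
\end{theorem}

We also use that 3-colorability is $\mathbf{NP}$-complete (Garey and Johnson, 1979), and that deciding whether a graph has a clique of size $h$ is $\mathbf{W[1]}$-complete with parameter $h$ (Downey and Fellows, 1995). Our reductions are deterministic, so the lower bounds extend to randomized algorithms under the randomized versions of the hypotheses. Table~\ref{tab} collects the results.

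\begin{table}[htb]\centering\small
\caption{Bounds for ordered enumeration. The constants in the exponents are absolute.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & $d=2$ & $d\ge3$\\
\midrule
$\Y_{EN}$ and $\X_{SE}$: delay, deterministic & $L^{O(1)}$ & $L^{O((d-2)\log L)}$\\
$\Y_{SN}$: time $t_k$, randomized & $(kL)^{O(1)}$ & $k^{O(1)}L^{O((d-2)\log L)}$\\
\midrule
all three sets: time $t_2$ under ETH, $d$ fixed & -- & $L^{\Omega((d-2)\log L)}$\\
all three sets: second output, $d$ in the input & -- & strongly $\mathbf{NP}$-hard\\
\bottomrule
\end{tabular}
\end{table}

\section{Hardness of Ordered Enumeration for MMCIF}\label{sec:lower}

We encode a constraint satisfaction problem in the paths of an acyclic network. A path states the value of each variable many times and is free to contradict itself. The objectives are designed so that a path without penalty can be supported only if its statements agree.

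\subsection{Preliminaries}

\begin{definition}
An instance of the \emph{binary constraint satisfaction problem} (CSP) with parameters $g,h,q,\kappa\ge1$ has variables $v_{j\ell}$, $j\in[g]$, $\ell\in[h]$, with values in $\{1,3,\dots,2q-1\}$. Each of its $\kappa$ constraints names two distinct variables and lists their allowed pairs of values. The question is whether some assignment satisfies all constraints.
\end{definition}

Fix such an instance. We arrange $\kappa$ \emph{rounds} in a row, one for each constraint. A round consists of $g$ \emph{blocks}, and a block consists of \emph{positions} $1,\dots,2^h-1$. There are $P=\kappa g(2^h-1)$ positions in total. Position $p$ has \emph{level} $\ell(p)=\ell$ if it is an odd multiple of $2^{\ell-1}$. For $h=3$, the levels in a block are $1,2,1,3,1,2,1$. If $p$ lies in the $j$-th block of its round, we set $j(p)=j$ and call $p$ a position of the variable $v_{j,\ell(p)}$.

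A \emph{word} $x$ assigns a digit $x_p\in\{0,1,\dots,2q\}$ to every position. Arithmetic on positions always takes place within one block, and $\sigma_p=x_1+\dots+x_p$ is the running sum in that block. Let $Q=8q+1$. For a parameter $\tau\in[0,g]^g$ and a position $p$ of $v_{j\ell}$, define
\begin{equation}\label{eq:phi}
\varphi_p(x,\tau)=x_p^2-2Q^{\ell}\tau_jx_p+2\sum_{i=1}^{\ell-1}Q^{\ell-i}\bigl(x_{p+2^{i-1}}\,\sigma_{p+2^{i-1}}-x_{p-2^{i-1}}\,\sigma_{p-2^{i-1}}\bigr).
\end{equation}
The positions $p\pm2^{i-1}$ exist because $2^{\ell-1}\le p\le2^h-2^{\ell-1}$. Digits are smaller than $Q$ and running sums are smaller than $2^hQ$. Hence, summing over all $P$ positions,
\[
\sum_p|\varphi_p(x,\tau)|\le\Gamma:=5Pgh2^hQ^{h+2}.
\]
With $M=8\Gamma$ we set
\[
\Phi(x,\tau)=\sum_pM^{h-\ell(p)}\varphi_p(x,\tau).
\]
The nested arrangement of levels and the use of running sums are adapted from the recursive constructions of parametric shortest path problems with $n^{\Omega(\log n)}$ breakpoints (Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019). Here we need $g$ parameters, and we need to control nearly optimal words at \emph{every} parameter value. The next lemma provides this control.

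\begin{lemma}\label{lem:compare}
Let $\tau\in[0,g]^g$ and $\ell\in[h]$, and let digits $a_{ji}$ be given for $j\in[g]$ and $i<\ell$. Put $\theta_j=Q^\ell\tau_j-\sum_{i<\ell}Q^{\ell-i}a_{ji}$. Suppose that in both words $x$ and $x'$, every position of every variable $v_{ji}$ with $i<\ell$ carries the digit $a_{ji}$. Then
\[
\biggl|\frac{\Phi(x',\tau)-\Phi(x,\tau)}{M^{h-\ell}}-\sum_{p:\,\ell(p)=\ell}\Bigl((x'_p-\theta_{j(p)})^2-(x_p-\theta_{j(p)})^2\Bigr)\biggr|\le\frac14 .
\]
\end{lemma}

\begin{proof}
Let $p$ have level at most $\ell$, let $j=j(p)$, and let $i<\ell(p)$. Since $2^i$ divides $p$, the positions $p\pm2^{i-1}$ have level $i$, and all positions strictly between them other than $p$ have level below $i$. The $i$-th bracket in \eqref{eq:phi} therefore equals
\[
a_{ji}\,(\sigma_{p+2^{i-1}}-\sigma_{p-2^{i-1}})=a_{ji}\,x_p+\text{const},
\]
where the constant depends only on the given digits. Thus $\varphi_p$ is a function of the digit at $p$ alone, and it is the same function for $x$ and $x'$. If $\ell(p)<\ell$, the digits at $p$ agree and the two terms cancel. If $\ell(p)=\ell$, the function is $(x_p-\theta_j)^2$ plus a constant.

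Positions of level above $\ell$ contribute at most $M^{h-\ell-1}\Gamma$ in absolute value to each of $\Phi(x,\tau)$ and $\Phi(x',\tau)$. The claim follows from $2\Gamma/M=1/4$.
\end{proof}

The \emph{word of an assignment} $(a_{j\ell})$ carries $a_{j\ell}$ at every position of $v_{j\ell}$.

\begin{lemma}\label{lem:complete}
The word $x$ of any assignment is the unique minimizer of $\Phi(\cdot,\tau)$ for some $\tau\in(0,1)^g$.
\end{lemma}

\begin{proof}
Take $\tau_j=\sum_{i=1}^ha_{ji}Q^{-i}$. Let $x'\ne x$, and let $\ell$ be the lowest level on which the two words differ. Lemma~\ref{lem:compare} applies, with
\[
0\le\theta_j-a_{j\ell}=\sum_{i>\ell}a_{ji}Q^{\ell-i}\le\frac{2q}{Q-1}=\frac14 .
\]
Each position of level $\ell$ with $x'_p\ne x_p$ contributes at least $9/16-1/16=1/2$ to the sum in that lemma, and the others contribute $0$. Hence $\Phi(x',\tau)-\Phi(x,\tau)\ge M^{h-\ell}/4>0$.
\end{proof}

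\begin{lemma}\label{lem:sound}
Let $\tau\in[0,g]^g$. If all digits of $x$ are odd and $\Phi(x,\tau)\le\Phi(x',\tau)+1/2$ for all words $x'$, then $x$ is the word of an assignment.
\end{lemma}

\begin{proof}
We use induction on $\ell$. Suppose that, for all $j$ and all $i<\ell$, the positions of $v_{ji}$ carry a common digit $a_{ji}$. Define $\theta_j$ as in Lemma~\ref{lem:compare}.

Assume that some position $p$ of $v_{j\ell}$ has $|x_p-\theta_j|\ge1$. Move $x_p$ by one unit towards $\theta_j$. This gives a word $x'$, because $1\le x_p\le2q-1$. The square $(x_p-\theta_j)^2$ drops by at least $1$, so Lemma~\ref{lem:compare} gives $\Phi(x',\tau)\le\Phi(x,\tau)-3/4$, a contradiction.

Thus every position of $v_{j\ell}$ carries an odd integer in the open interval $(\theta_j-1,\theta_j+1)$. There is at most one such integer.
\end{proof}

\subsection{The Complexity of the Second Output}

In each round, mark the first position of each of the two variables named by its constraint. The \emph{penalty} $\pi(x)$ of a word is the number of its even digits plus the number of rounds whose marked digits do not form an allowed pair. Then $0\le\pi(x)\le2P$. Put $K=M^h$ and $R=8PK$, and note that $|\Phi(x,\tau)|\le M^{h-1}\Gamma=K/8$. With $e_j$ the $j$-th unit vector of $\R^g$, define $d=g+2$ objectives by
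\begin{equation}\label{eq:obj}
c^1(x)=R+\pi(x),\qquad c^2(x)=\Phi(x,0)-K,\qquad c^{2+j}(x)=\Phi(x,ge_j)-K\quad(j\in[g]).
\end{equation}

\begin{lemma}\label{lem:network}
In time $(\kappa gq2^h)^{O(1)}$ one can construct an acyclic instance of MMCIF with unit capacities whose flows are exactly one flow with outcome $0$ and, for each word $x$, one flow with outcome $c(x)$.
\end{lemma}

\begin{proof}
Create a source, a sink, and one layer of nodes for each position, in the order of the positions. A node in the layer of $p$ records two numbers. The first is $\sigma_p$. The second is the digit at the earlier marked position of the current round, or $0$ if that position has not yet been reached. A layer thus has at most $2^hQ^2$ nodes. From the source, and from each node outside the last layer, draw one arc for each value of the next digit to the node with the updated record. Keep only the nodes reachable from the source, and join the last layer to the sink. The source--sink paths now correspond bijectively to the words.

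In $\Phi$, charge every product $x_{p'}\sigma_{p'}$ to the position $p'$. Then $\Phi(x,0)$ and $\Phi(x,ge_j)$ become sums over the positions $p$ of integers determined by $p$, $x_p$ and $\sigma_p$. These integers can serve as arc costs. The same holds for $\pi$, since the arc that reads the later marked digit of a round knows the earlier one. The arcs into the sink get the cost $(R,-K,\dots,-K)$.

Finally, add an arc of cost $0$ from the source to the sink, give all arcs the bounds $0$ and $1$, and send one unit of flow. All costs have $O(h\log\Gamma)$ bits.
\end{proof}

\begin{lemma}\label{lem:second}
In this instance, each of $\Y_{SN}$, $\Y_{EN}$ and $\X_{SE}$ has at least two elements. The second smallest element has first objective value $R$ if and only if the CSP instance is satisfiable.
\end{lemma}

\begin{proof}
Scale any $\lambda>0$ so that $\lambda_2+\dots+\lambda_d=1$, and put $\tau_j=g\lambda_{2+j}$. Then $\tau\in[0,g]^g$. Since $\Phi$ is affine in $\tau$,
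\begin{equation}\label{eq:ws}
\lambda^\top c(x)=\lambda_1\bigl(R+\pi(x)\bigr)+\Phi(x,\tau)-K .
\end{equation}
For large $\lambda_1$, the flow with outcome $0$ is the unique optimum. All other flows have $c^1\ge R$, so this flow gives the first element of each set. For small $\lambda_1$, the value \eqref{eq:ws} is negative, so there is another extreme supported vector.

Let $x$ be the word of a satisfying assignment, so that $\pi(x)=0$. Take $\tau$ from Lemma~\ref{lem:complete} and set $\lambda_1=1/R$, $\lambda_{2+j}=\tau_j/g$ and $\lambda_2=1-\sum_j\tau_j/g>0$. Then $x$ is the unique minimizer of \eqref{eq:ws} among all words, and its value is at most $1-7K/8<0$. Hence $c(x)$ is an extreme supported vector with $c^1(x)=R$. The second element of each of the three sets therefore has first objective value $R$.

Conversely, suppose that the flow of a word $x$ with $c^1(x)=R$ lies in some $\X_\lambda$. Then $\pi(x)=0$. Comparison with the outcome $0$ gives $\lambda_1R\le K-\Phi(x,\tau)\le2K$, so $\lambda_1\le1/(4P)$. Comparison with any word $x'$ gives
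\[
\Phi(x,\tau)\le\Phi(x',\tau)+\lambda_1\pi(x')\le\Phi(x',\tau)+\tfrac12 .
\]
By Lemma~\ref{lem:sound}, $x$ is the word of an assignment. As $\pi(x)=0$, this assignment satisfies every constraint.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider the problem of computing the second smallest supported nondominated vector of MMCIF, restricted to acyclic networks with unit capacities and one unit of flow.
\begin{enumerate}
\item[(i)] If $d$ is part of the input, the problem is strongly $\mathbf{NP}$-hard.
\item[(ii)] For each fixed $d\ge3$, it has no polynomial time algorithm unless $\mathbf{FPT}=\mathbf{W[1]}$.
\item[(iii)] Under ETH there is a constant $\gamma>0$ such that, for each fixed $d\ge3$, it cannot be solved in time $O\bigl(L^{\gamma(d-2)\log L}\bigr)$.
\end{enumerate}
The same holds for $\Y_{EN}$ and $\X_{SE}$. In particular, for $d\ge3$ none of the three sets can be listed in order in incremental polynomial time unless $\mathbf{FPT}=\mathbf{W[1]}$.
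\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:network} and~\ref{lem:second}, it remains to choose the CSP instances.

(i) Write 3-colorability of a graph with $g$ vertices as a CSP with $h=1$, $q=3$ and one constraint per edge. The size of the network and all its costs are bounded by a polynomial in $g$.

(ii) Let $g=d-2$. To look for a clique of size $h\ge2$ in a graph with $q$ vertices, identify the values with the vertices and require any two of $v_{11},\dots,v_{1h}$ to be adjacent. The network is built in time $(q2^h)^{O(1)}$. A polynomial algorithm would thus solve the clique problem in time $2^{O(h)}q^{O(1)}$.

(iii) Let $g=d-2$, and consider a graph with $\nu>g$ vertices. Put $h=\lceil\sqrt{\nu/g}\,\rceil\ge2$, so that $\nu\le gh^2\le4\nu$. After adding isolated vertices, split the vertex set into $gh$ classes of size $h$. Each class is a variable whose $q=3^h$ values are its colorings with three colors. For each pair of classes, one constraint allows exactly the proper colorings of their union. This CSP is satisfiable if and only if the graph is 3-colorable, and $\kappa\le(gh)^2$.

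Once $\nu$ is large in terms of $g$, both $L$ and the construction time are at most $2^{\beta h}$, where $\beta$ is an absolute constant. An algorithm as in (iii) then decides 3-colorability in time
\[
2^{\beta h}+O\bigl(2^{\gamma g\beta^2h^2}\bigr)=O\bigl(2^{4\gamma\beta^2\nu}\bigr).
\]
For $\gamma=\gamma_0/(4\beta^2)$ this contradicts Theorem~\ref{thm:eth}.
\end{proof}

\section{Determining the Supported Nondominated Vectors in Order}\label{sec:upper}

In this section $d$ is part of the input, and $B$ stands for a bound of the form
\[
B=L^{O(1)}\,m^{O((d-2)\log n)}\le L^{O(1+(d-2)\log L)}
\]
with absolute constants.

We use the following standard facts (Ahuja et al., 1993). Single-objective minimum cost flow problems are solvable in polynomial time. Any flow arises from a given flow $f$ by sending single units along simple cycles of the residual graph $D_f$, and these cycles together respect the residual capacities. The flow $f$ is optimal if and only if $D_f$ has no negative cycle, or equivalently, if some node potential makes all reduced costs in $D_f$ nonnegative. By complementary slackness, $\X_\lambda$ is the set of all flows for suitably tightened capacity bounds. We call the sets $\X_\lambda$ with $\lambda>0$ \emph{faces}.

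Let $U=2+\max_i\sum_a|c^i_a|u_a$ and $\mu=(U^{d-1},\dots,U,1)^\top$. Then $y\mapsto\mu^\top y$ is strictly increasing on $\Y$ with respect to the lexicographic order. In the same way, the order on flows is induced by a single integer cost vector of polynomial length.

\subsection{The Faces Containing a Given Flow}

The first lemma shows that the next output always shares a face with an earlier one.

\begin{lemma}\label{lem:connect}
If $y\in\Y_{SN}$ is not the smallest element of $\Y$, then some $\Y_\lambda$ with $\lambda>0$ contains both $y$ and a smaller vector.
\end{lemma}

\begin{proof}
Let $y\in\Y_{\lambda'}$ with $\lambda'>0$, and put
\[
t=\min\Bigl\{\frac{\lambda'^\top(y'-y)}{\mu^\top(y-y')}: y'\in\Y,\ \mu^\top y'<\mu^\top y\Bigr\}\ge0 .
\]
For $\lambda=\lambda'+t\mu$ we have $\lambda^\top(y'-y)\ge0$ for all $y'\in\Y$, with equality for a vector $y'$ attaining the minimum.
\end{proof}

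The second lemma uses the doubling argument of Gusfield (1980) for parametric shortest paths. See Barth et al.\ (2022) for an earlier extension of that argument to several parameters.

\begin{lemma}\label{lem:local}
Given a flow $f$, one can compute in time $B$ a set $\Lambda(f)$ of positive rational weight vectors of length $L^{O(1)}$ such that every face containing $f$ equals $\X_\lambda$ for some $\lambda\in\Lambda(f)$.
\end{lemma}

\begin{proof}
Let $d=2$. The values $t\in[0,1]$ for which $f$ is optimal with weights $(t,1-t)$ form a closed interval. If it is empty, take $\Lambda(f)=\emptyset$. Otherwise its endpoints are found by two linear programs in $t$ and the node potentials. Let $f'$ be optimal at an interior point. The cost difference of $f'$ and $f$ is affine in $t$, nonnegative on the interval and zero at that point, so $Cf'=Cf$. All interior points therefore define the same face. It suffices to take the endpoints and the midpoint, as far as they lie in $(0,1)$.

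Let $d\ge3$. We partition the simplex $\{\lambda>0:\sum_i\lambda_i=1\}$ into convex \emph{cells}. To \emph{split} a cell by some linear forms means to partition it according to their signs $-,0,+$. In dimension at most $d-1$, a family of $r$ forms creates at most $\sum_{i\le d-1}2^i\binom ri\le(2r+1)^{d-1}$ nonempty parts. These are found by adding the forms one at a time and testing nonemptiness by linear programming.

For $s=0,\dots,\lceil\log n\rceil$ we maintain the following invariant. If $D_f$ has an $i$--$j$ walk with at most $s'=2^s$ arcs, then each cell stores a vector $p_{ij}\in\Z^d$ such that $\lambda^\top p_{ij}$ is the least cost of such a walk for all $\lambda$ in the cell. For $s=0$, put $p_{ii}=0$ and split by the cost differences of parallel residual arcs. To pass from $s$ to $s+1$, split each cell by all defined forms $\lambda^\top(p_{iv}+p_{vj}-p_{iv'}-p_{v'j})$. On each part, one fixed sum $p_{iv}+p_{vj}$ is cheapest, and it becomes the new $p_{ij}$.

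Finally, split by the forms $\zeta_a(\lambda)=\lambda^\top(C_a+p_{ji})$, where $a=(i,j)$ runs through the residual arcs that lie on a cycle and $C_a$ is the residual cost vector of $a$. Let $\Lambda(f)$ contain one point of each resulting cell.

There are $\lceil\log n\rceil+2$ stages, each with at most $(2m)^4$ forms per cell. As $d-1\le2(d-2)$, the number of cells is $m^{O((d-2)\log n)}$. Every cell has a description of length $L^{O(1)}$, so a point of length $L^{O(1)}$ in it can be computed in polynomial time.

The flow $f$ lies in $\X_\lambda$ if and only if all $\zeta_a(\lambda)$ are nonnegative. In that case $Z=\{a:\zeta_a(\lambda)=0\}$ is the set of arcs on cycles of cost zero. These arcs have reduced cost zero, so a cycle has cost zero if and only if it is contained in $Z$. Hence another flow lies in $\X_\lambda$ if and only if all cycles in a fixed decomposition of its difference to $f$ are contained in $Z$. The signs of the $\zeta_a$ are constant on each cell. So if $f\in\X_\lambda$, then the face $\X_\lambda$ is constant on the cell of $\lambda$.
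\end{proof}

\subsection{Extreme Supported Vectors and Supported Efficient Flows}

\begin{theorem}\label{thm:delay}
The sets $\Y_{EN}$ and $\X_{SE}$ can each be listed in order, deterministically, with delay $L^{O(1)}m^{O((d-2)\log n)}$.
\end{theorem}

\begin{proof}
Both algorithms begin with the smallest flow, which lies in $\X_\mu$. Afterwards they repeatedly output the minimum of a priority queue until it is empty. The queues have at most $2^{L^{O(1)}}$ entries, so each queue operation takes polynomial time.

\emph{Extreme supported vectors.} Every vector is stored with one of its flows. After the output of $Cf$, remove it from the queue and compute the largest element of $\Y_\lambda$ for each $\lambda\in\Lambda(f)$. Insert those that exceed $Cf$ and are not yet present. They are extreme, since $\conv(\Y_\lambda)$ is a face of the upper image.

Let $y\in\Y_{EN}$ not be the first vector, and take $\lambda$ from Lemma~\ref{lem:connect}. Then $y$ is a vertex of $\conv(\Y_\lambda)$ that does not minimize $\mu^\top y$, so an edge joins it to a smaller vertex $y'$. This edge equals $\conv(\Y_{\lambda'})$ for a slight perturbation $\lambda'>0$ of $\lambda$. By Lemma~\ref{lem:local}, $y$ is in the queue once $y'$ has been output. By induction, no vector is skipped.

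\emph{Supported efficient flows.} The flows of a single face can be generated in order with polynomial delay by the method of Lawler (1972). Indeed, removing the smallest flow from a set given by capacity bounds leaves at most $2m$ disjoint sets of the same kind, according to the first arc on which a flow deviates and the direction of the deviation.

We keep one such generator for each face whose smallest flow has been output. It points to the smallest flow of its face not yet output, if there is one, and the queue holds these pointers. Every supported flow but the first lies in a face together with a smaller flow. This follows from Lemma~\ref{lem:connect}, unless its image is the smallest vector, in which case $\X_\mu$ is such a face. So the minimum of the queue is always the next supported flow.

After the output of $f$, advance all generators pointing to $f$. They belong to distinct faces containing $f$, so there are at most $|\Lambda(f)|$ of them. Then start a generator for each distinct face $\X_\lambda$, $\lambda\in\Lambda(f)$, whose smallest flow is $f$. Equal faces are recognized by comparing the least and greatest flow value on every arc.
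\end{proof}

\subsection{The Smallest Distinct Cost Values}

Theorem~\ref{thm:delay} does not yet cover $\Y_{SN}$, because exponentially many flows can share one image. We need the $k$ smallest \emph{distinct} cost values on a face. For $k$ given in binary, finding the $k$-th value is $\mathbf{NP}$-hard (K\"onen and Stiglmayr, 2023b, Theorem~3.12). For perfect matchings, El Maalouly et al.\ (2025) find it deterministically in time $n^{O(k)}$.

To obtain a polynomial dependence on $k$, we evaluate a determinant at random, as is customary for exact matching problems (Mulmuley et al., 1987; Camerini et al., 1992). We use a division-free recurrence of the type given by Berkowitz (1984) and Mahajan and Vinay (1997), and truncate it so that all intermediate polynomials are sparse.

Let $H$ be a directed graph on $[N]$ without loops or parallel arcs, with integer weights $w_{ij}\ge0$ and shortest path distances $\delta(i,j)\in[0,\infty]$. A \emph{packing} is a possibly empty set of node-disjoint directed cycles. Let $S=S(H)$ be the set of weights of packings and $S_{\le T}=S\cap[0,T]$. An \emph{$(r,i)$-configuration} consists of a simple $r$--$i$ path and a packing that is node-disjoint from it.

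\begin{lemma}\label{lem:sparse}
The $(r,i)$-configurations have at most $|S_{\le T}|^2$ distinct weights $\alpha$ with $\alpha+\delta(i,r)\le T$.
\end{lemma}

\begin{proof}
Add a shortest simple $i$--$r$ path to such a configuration, counting arcs with multiplicity. At every node, the indegree now equals the outdegree and is at most $2$. Add loops of weight zero until all these degrees equal $2$. A 2-regular bipartite multigraph is the union of two perfect matchings, so the arcs split into two permutations of $[N]$. Without the loops, these are two packings. Hence $\alpha+\delta(i,r)$ is a sum of two elements of $S$, and both are at most $T$.
\end{proof}

\begin{lemma}\label{lem:packing}
The $k$ smallest elements of $S$ (all of them if $|S|<k$), each with a packing, can be computed with probability at least $1-\varepsilon$ in time polynomial in $k$, $\log(1/\varepsilon)$ and the encoding length of $H$.
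\end{lemma}

\begin{proof}
Take indeterminates $\xi$ and $z_{ij}$. Let $W_{ij}=z_{ij}\xi^{w_{ij}}$ for the arcs of $H$ and $W_{ij}=0$ otherwise. Let $F_r$ be the determinant of the leading $r\times r$ submatrix of $I-W$, with $F_0=1$, and let $G_{ri}$ be the $(r,i)$ entry of the adjugate of this submatrix. By the Leibniz formula, $F_r$ is the sum of $(-1)^{\#\text{cycles}}\prod W_{ij}$ over all packings within $[r]$, and $G_{ri}$ is the same sum over all $(r,i)$-configurations within $[r]$.

Let a superscript $s\in\{0,\dots,N\}$ denote the part of degree $s$ in $z$, and let parts of degree $-1$ be zero. The adjugate times the matrix equals $F_rI$. Row $r$ of this identity, together with $G_{rr}=F_{r-1}$, gives
\begin{equation}\label{eq:rec}
G^s_{rr}=F^s_{r-1},\qquad
G^s_{ri}=\sum_{j\le r}G^{s-1}_{rj}W_{ji}\quad(i<r),\qquad
F^s_r=F^s_{r-1}-\sum_{j<r}G^{s-1}_{rj}W_{jr}.
\end{equation}

\emph{Truncation.} For a threshold $T\ge0$, keep the terms $\xi^\alpha$ of $F^s_r$ with $\alpha\le T$ and those of $G^s_{ri}$ with $\alpha+\delta(i,r)\le T$. Since $\delta(j,r)\le w_{ji}+\delta(i,r)$ and $\delta(r,r)=0$, kept terms on the left of \eqref{eq:rec} depend only on kept terms on the right.

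Substitute independent uniform integers from $[\rho]$ for the $z_{ij}$, and compute the truncated polynomials by increasing $r$ and $s$. Report an \emph{overflow} as soon as one of them has more than $k^2$ nonzero terms. Otherwise return the set $\tilde S$ of exponents in the truncated $F_N=\sum_sF_N^s$. All coefficients have absolute value at most $((N+1)\rho)^N$, so this takes time polynomial in $k$, $\log\rho$ and the lengths of $H$ and $T$.

By Lemma~\ref{lem:sparse}, an overflow implies $|S_{\le T}|>k$. Without overflow, $\tilde S\subseteq S_{\le T}$. Different packings give different monomials in $z$. So for $\alpha\in S$, the coefficient of $\xi^\alpha$ in $F_N$ is a nonzero polynomial of degree at most $N$. By the lemma of Schwartz (1980), it vanishes at the random point with probability at most $N/\rho$.

\emph{Finding the values.} Fix one random point, and assume that the coefficients of the $\min\{k+1,|S|\}$ smallest elements of $S$ do not vanish there. Then $|S_{\le T}|>k$ holds if and only if there is an overflow or $|\tilde S|>k$. Binary search finds the largest integer $T\le\sum w_{ij}$ with $|S_{\le T}|\le k$. For this $T$, the set $\tilde S$ is the required one.

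\emph{Finding the packings.} For each value $\alpha$ found, inspect the arcs in turn and delete an arc if $\alpha$ is still the weight of a packing without it. Test this by the procedure above, with $T=\alpha$ and a fresh random point. No overflow can occur, because deleting arcs only shrinks $S$. The arcs left at the end form a packing of weight $\alpha$.

The total error probability is at most $(k+1+kN^2)N/\rho$. Choose $\rho=\lceil(k+1+kN^2)N/\varepsilon\rceil$.
\end{proof}

\begin{lemma}\label{lem:kbest}
For a single integer cost function $c$, the $k$ smallest elements of $c(\X)$ (all of them if there are fewer), each with a flow, can be computed with probability at least $1-\varepsilon$ in time polynomial in $k$, $\log(1/\varepsilon)$ and the input length.
\end{lemma}

\begin{proof}
Compute an optimal flow $f^*$ and integer reduced costs $\bar c\ge0$ on $D_{f^*}$. For each residual arc of capacity $u'$, create $\min\{k,u'\}$ copies. These at most $2mk$ copies are the nodes of $H$. Join $a$ to $a'$ by an arc of weight $\bar c_a$ whenever the head of $a$ is the tail of $a'$. The nodes covered by a packing form a circulation within the residual capacities. A packing of weight $\alpha$ thus yields a flow of cost $c(f^*)+\alpha$.

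Conversely, let $f$ attain one of the $k$ smallest values. Decompose $f-f^*$ into unit cycles of $D_{f^*}$ and discard those of cost zero. Adding the remaining cycles to $f^*$ one by one gives flows of strictly increasing cost, so fewer than $k$ cycles remain. They can be placed on pairwise distinct copies, and then form a packing of weight $c(f)-c(f^*)$.

Hence $c(\X)$ and $c(f^*)+S(H)$ have the same $k$ smallest elements, and Lemma~\ref{lem:packing} applies.
\end{proof}

\subsection{The Ordered Enumeration Algorithm}

\noindent\textbf{Algorithm 1.} Input: an instance of MMCIF and $\varepsilon\in(0,1/4]$.
\begin{enumerate}
\item Compute a flow $f^1$ minimizing $\mu^\top Cf$. Output $y^1=Cf^1$ and set $k=1$.
\item For each $\lambda\in\Lambda(f^1)\cup\dots\cup\Lambda(f^k)$, apply Lemma~\ref{lem:kbest} to $\X_\lambda$ with the cost $\mu^\top C$. This gives the $k+1$ smallest vectors of $\Y_\lambda$, with flows. Divide an error probability of $2^{-k}\varepsilon$ equally among these calls.
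\item If none of these vectors exceeds $y^k$, stop. Otherwise output the smallest one that does as $y^{k+1}$, store its flow as $f^{k+1}$, increase $k$, and return to Step~2.
\end{enumerate}

\begin{theorem}\label{thm:upper}
With probability at least $1-\varepsilon$, Algorithm~1 lists exactly the supported nondominated vectors in lexicographic order. Its output times satisfy
\[
t_k\le\bigl(kL\log(1/\varepsilon)\bigr)^{O(1)}\,m^{O((d-2)\log n)} .
\]
In particular, for $d=2$ it runs in incremental polynomial time.
\end{theorem}

\begin{proof}
With probability at least $1-\sum_{k\ge1}2^{-k}\varepsilon=1-\varepsilon$, all calls are correct. Assume this. The vector $y^1$ is the smallest in $\Y$, and it is supported because $\mu>0$.

Suppose that $y^1,\dots,y^k$ are the $k$ smallest elements of $\Y_{SN}$. Step~2 produces only supported vectors, so the algorithm stops if there is no further one. Otherwise let $y$ be the next supported vector. By Lemma~\ref{lem:connect}, some $\Y_\lambda$ contains $y$ and one of the vectors $y^j$, $j\le k$. Then $f^j\in\X_\lambda$, and by Lemma~\ref{lem:local} we may take $\lambda\in\Lambda(f^j)$. Since $\Y_\lambda\subseteq\Y_{SN}$, at most $k$ elements of $\Y_\lambda$ precede $y$. So Step~2 finds $y$, and Step~3 selects it.

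The $k$-th execution of Step~2 makes at most $kB$ calls. Each takes time polynomial in $k$, $L$ and $\log(1/\varepsilon)$, because $\log B\le L^{O(1)}$. Summing over the executions gives the bound.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the randomized Exponential Time Hypothesis, the optimal exponent of $L$ for listing the first supported nondominated vectors of MMCIF in order is $\Theta(1+(d-2)\log L)$, and the full cost can already occur at the second output. Under ETH, the same exponent is optimal for the delay of deterministic algorithms for extreme supported vectors and supported efficient flows. By Theorem~\ref{thm:upper}, extending the $\mathbf{NP}$-hardness in Theorem~\ref{thm:lower}(i) to any fixed $d$ would give randomized quasi-polynomial algorithms for all of $\mathbf{NP}$.

Two questions about $\Y_{SN}$ are not settled here. First, the bound of Theorem~\ref{thm:upper} is polynomial but not linear in $k$, so ordered enumeration with polynomial delay remains open for $d=2$. Second, Algorithm~1 is randomized. A deterministic version would solve the exact matching problem in bipartite graphs, by giving red edges the cost $(1,-1)$ and all others the cost $(0,0)$. A polynomial algorithm for that problem has been announced by Du (2026). It is not used here, and we do not know whether it suffices to derandomize Algorithm~1.

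\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahuja, R.\,K., Magnanti, T.\,L., Orlin, J.\,B. (1993). \emph{Network Flows}. Prentice Hall.

Barth, F., Funke, S., Proissl, C. (2022). An upper bound on the number of extreme shortest paths in arbitrary dimensions. \emph{Proc.\ ESA}.

Berkowitz, S.\,J. (1984). On computing the determinant in small parallel time using a small number of processors. \emph{Inf.\ Process.\ Lett.} 18.

B\"okler, F., Ehrgott, M., Morris, C., Mutzel, P. (2017). Output-sensitive complexity of multiobjective combinatorial optimization. \emph{J.\ Multi-Criteria Decis.\ Anal.} 24.

B\"okler, F., Mutzel, P. (2015). Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. \emph{Proc.\ ESA}.

Camerini, P.\,M., Galbiati, G., Maffioli, F. (1992). Random pseudo-polynomial algorithms for exact matroid problems. \emph{J.\ Algorithms} 13.

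Carstensen, P.\,J. (1983). \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan.

De Loera, J.\,A., Hemmecke, R., K\"oppe, M. (2009). Pareto optima of multicriteria integer linear programs. \emph{INFORMS J.\ Comput.} 21.

Downey, R.\,G., Fellows, M.\,R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theor.\ Comput.\ Sci.} 141.

Du, Y. (2026). Bipartite exact matching in P. arXiv:2604.01571.

El Maalouly, N., Haslebacher, S., Taubner, A., Wulf, L. (2025). On finding $\ell$-th smallest perfect matchings. arXiv:2506.22619.

Gajjar, K., Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. \emph{Proc.\ FOCS}; arXiv:1811.05115.

Garey, M.\,R., Johnson, D.\,S. (1979). \emph{Computers and Intractability}. Freeman.

Gusfield, D. (1980). \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley.

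Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? \emph{J.\ Comput.\ Syst.\ Sci.} 63.

Johnson, D.\,S., Yannakakis, M., Papadimitriou, C.\,H. (1988). On generating all maximal independent sets. \emph{Inf.\ Process.\ Lett.} 27.

K\"onen, D., Stiglmayr, M. (2023a). An output-polynomial time algorithm to determine all supported efficient solutions for multi-objective integer network flow problems. arXiv preprint.

K\"onen, D., Stiglmayr, M. (2023b). Output-sensitive complexity of multi-objective integer network flow problems. arXiv preprint, December 2023.

Lawler, E.\,L. (1972). A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. \emph{Manag.\ Sci.} 18.

Mahajan, M., Vinay, V. (1997). Determinant: combinatorics, algorithms, and complexity. \emph{Chicago J.\ Theor.\ Comput.\ Sci.}

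Mulmuley, K., Shah, P. (2001). A lower bound for the shortest path problem. \emph{J.\ Comput.\ Syst.\ Sci.} 63.

Mulmuley, K., Vazirani, U.\,V., Vazirani, V.\,V. (1987). Matching is as easy as matrix inversion. \emph{Combinatorica} 7.

Raith, A., Sede\~no-Noda, A. (2017). Finding extreme supported solutions of biobjective network flow problems: An enhanced parametric programming approach. \emph{Comput.\ Oper.\ Res.} 82.

Schwartz, J.\,T. (1980). Fast probabilistic algorithms for verification of polynomial identities. \emph{J.\ ACM} 27.

\endgroup
\end{document}
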